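# Ill-Conditioned Private Linear Regression in One Pass with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider differentially private (DP) linear regression with $n$ samples in dimension $d=\gamma n$ and privacy parameter $\rho$. One-pass DP gradient descent (DP-GD) attains the minimax risk $\gamma+\gamma^2/\rho^2$ on well-conditioned data. On power-law spectra, its privacy cost can be almost as large as $\gamma/\rho$. We ask whether this loss is the price of reading the data once without storing a matrix, and show that it is not. We give an algorithm satisfying $\delta$-approximate zero-concentrated DP which makes one pass, uses $\tilde O(d)$ memory and $\tilde O(nd)$ time, and does not know the covariance. Under the usual norm bounds, its risk is $\tilde O(\gamma+\gamma^2/\rho^2)$ for every spectrum. Under any polynomial source condition, and on power-law spectra in particular, the logarithmic factors disappear and the rate is minimax optimal. The main tool is a set of *decoys*, which are private runs on a regression problem with a known answer. Their errors certify the leverage of new samples on every dataset, even when the optimizer fails.

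## 1 Introduction

In DP linear regression, one observes $n$ pairs with $y_i=x_i^\top\theta^*+z_i$ and seeks a private estimate $\theta^p$ with small excess risk
$$\mathcal R(\theta^p)=\tfrac12(\theta^p-\theta^*)^\top\Sigma(\theta^p-\theta^*),\qquad \Sigma=\mathbb E[xx^\top].$$
Bombari, Luo, Seroussi and Mondelli [1] analyze a DP-GD algorithm for this task which reads each sample once, stores one vector, and satisfies $\rho^2/2$-zero-concentrated DP (zCDP). For well-conditioned $\Sigma$, they prove that it attains the minimax rate
$$\chi:=\gamma+\gamma^2/\rho^2,\qquad \gamma=d/n.$$

They also study spectra with density proportional to $s^{-\phi}$, where the squared coefficient of $\theta^*$ at eigenvalue $s$ scales as $s^{-\psi}$. For $0<\phi<1$, their Theorem 4 shows that the risk under every polynomial learning rate schedule they consider is at least of order
$$(\gamma/\rho)^{\,2-2\phi/(2-\psi)}.\tag{1.1}$$
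The exponent can be arbitrarily close to $1$. They suggest that the loss arises because learning the weak directions depends on atypical samples, and they leave the minimax rate open.

The loss can be avoided with more resources. A known covariance can be whitened. An unknown one can be handled by storing the dataset and computing its leverage scores [2]. Both approaches use $d\times d$ matrices, whereas non-private averaged SGD attains risk $O(\gamma)$ for every spectrum with $O(d)$ memory [3]. This leads to our question:

> *Is the scaling law (1.1) the price of being private and streaming at the same time?*

There is a concrete reason to suspect so. To add little noise in the weak directions, an algorithm must reject any sample that is large in those directions. These directions form an unknown subspace whose dimension is proportional to $d$, and the algorithm has no room to store it.

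### 1.1 Main results and contributions

We answer the question in the negative for approximate zCDP, and hence for $(\varepsilon,\delta)$-DP. Below, $\ell$ is of order $\ln(1/(\gamma\delta))$.

1. We construct a one-pass private algorithm with $O(d\ell^3)$ memory and $O(nd\ell^3)$ time, whose noise adapts to the covariance (Theorem 1). It relies on a leverage certificate that is valid for arbitrary data (Proposition 4.1).

2. We bound its expected risk by a constant times $\chi$ plus a ridge bias (Theorem 2). The bound is $O(\ell^{11}\chi)$ for every spectrum, and $O(\chi)$ under a source condition when $\chi$ is small. Only four moments of the covariates are needed. Theorem 3 gives a matching lower bound.

3. For all the power laws of [1], the privacy exponent becomes $2$ and the risk is $O(\gamma+\gamma^2/\rho^2)$ (Corollary 6.1).

To our knowledge, this is the first private regression algorithm that attains this rate without dependence on the condition number in nearly linear memory, or in nearly linear time.

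## 2 Related work

**Gradient methods.** The one-pass algorithm of Varshney, Thakurta and Jain [4] and the multi-pass algorithm of Liu et al. [5] have errors polynomial in the condition number. The linear-time methods of Feldman, Koren and Talwar [6] need no conditioning, but their privacy term is $\gamma/\rho$ in our normalization.

**Covariance-aware estimation.** Liu, Kong and Oh [7] remove the condition number in exponential time. The closest efficient result is due to Brown et al. [2]. It gives risk $\tilde O(\chi)$ in time $\tilde O(nd^{\omega-1}+nd/\varepsilon)$, where $\omega$ is the matrix multiplication exponent. It needs no norm bounds, which is an advantage over our result. However, it stores the dataset and requires $n\gtrsim d\ln^2(1/\delta)/\varepsilon^2$, which excludes the regime where the privacy term dominates. Lev et al. [8] use private Newton steps based on a sketch with at least $d$ rows, and their bounds depend on the smallest eigenvalue.

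**Techniques.** Blocki et al. [9] showed that Gaussian combinations of the data can be private. Estimating leverage with random vectors goes back to Spielman and Srivastava [10]. Improving a preconditioner in rounds is familiar from row sampling [11] and private covariance estimation [12]. Our inner solver uses the noise schedule of [1, 6], and its analysis uses the moving comparator of [13, 14]. The new ingredient is the decoy recursion. The usual guarantee for a leverage sketch requires accurate linear solves, which a private streaming solver cannot promise on worst-case data. Our certificate assumes nothing about the accuracy of the solver.

## 3 Preliminaries

**Notation.** We write $\|v\|_H^2=v^\top Hv$, and $(\omega_i,\lambda_i)$ for the eigenvector-eigenvalue pairs of $\Sigma$. Let $\mathrm{clip}_c(s)=\max(-c,\min(s,c))$, and let $h_c$ be the Huber loss, with $h_c'=\mathrm{clip}_c$ and $h_c(0)=0$. Memory is counted in real numbers and time in arithmetic operations. The constants $C$ may change from line to line and depend only on the constant $K$ below.

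**Linear regression.** The following assumption is used only for the risk bounds.

**Assumption 1 (Data distribution).** *The samples are i.i.d. with $y=x^\top\theta^*+z$. The noise $z$ is symmetric and independent of $x$. For a known $K\ge1$ and all $v$,*
$$\mathbb Ez^2\le1,\quad \|\theta^*\|_2\le1,\quad \operatorname{tr}\Sigma\le d,\quad \|\Sigma\|_{\rm op}\le K,\quad \mathbb E(x^\top v)^4\le K(v^\top\Sigma v)^2 .$$

After rescaling the labels by a constant, this includes the Gaussian model of [1]. The matrix $\Sigma$ may be singular.

**Differential privacy.** Datasets are adjacent if they differ in one sample. Let $D_\alpha$ denote the Rényi divergence. We write $P\approx_{\rho,\delta}P'$ if there are probability measures with
$$P=(1-\delta)P_0+\delta P_1,\qquad P'=(1-\delta)P_0'+\delta P_1',$$
such that $D_\alpha(P_0\|P_0')$ and $D_\alpha(P_0'\|P_0)$ are at most $\alpha\rho^2/2$ for all $\alpha>1$.

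An algorithm is *$\delta$-approximately $\rho^2/2$-zCDP* [15] if its output laws on adjacent datasets are related in this way. It is then $(\rho^2/2+\rho\sqrt{2\ln(1/\delta)},\,2\delta)$-DP. Exact zCDP gives the same conversion with $\delta$ in place of $2\delta$.

## 4 DP-GD with decoys

Fix $\rho\in(0,1]$, $\delta\in(0,1/2]$ and $\gamma\le1$. Set
$$A=10^6K,\qquad \ell=\lceil B\ln(1/(\gamma\delta))\rceil,\qquad N=\lfloor n/(6\ell)\rfloor,$$
where $B$ is sufficiently large in terms of $K$. The constants $C$ do not depend on $B$, so $\ell$ may be assumed larger than any of them.

Throughout, we assume $\ell^{11}\chi\le1/2$. Choose the integer $L$ such that
$$\lambda:=2^{-L}\in[\ell^{11}\chi,\,2\ell^{11}\chi).$$
Then
$$1\le L<\ell,\qquad d/N\le7\ell\gamma,\qquad \gamma+\gamma^2/\rho^2\le\lambda\ell^{-11}.\tag{4.1}$$

A *filter* is a map $\mathbb R^d\to\{0,1\}$. The initial filter is $a_0(x)=\mathbf 1\{\|x\|_2^2\le Ad\}$.

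The first routine is a version of DP-GD with a quadratically decaying learning rate. It approximates $(\Sigma+\mu I)^{-1}g$, for $\mu\in[\lambda,1]$.

> **Algorithm 1: $\mathrm{Solve}(g,r,\mu)$, on a block $x_1,\dots,x_N$.**
>
> Set $G=A^{3/2}r\sqrt d$, $\eta=\ell^3/(N\mu)$, and
> $$\eta_k=\eta\,(N+1-k)^2/N^2,\qquad s_k^2=(2G\ell/\rho)^2(\eta_k^2-\eta_{k+1}^2).$$
> Let $\Pi$ be the projection onto $\{\|u\|_2\le2r/\sqrt\mu\}$. Start from $u_1=0$. For $k=1,\dots,N$, draw $b_k\sim\mathcal N(0,I)$ and set
> $$u_{k+1}=\Pi\Big[u_k-\eta_k\big(a_0(x_k)\,\mathrm{clip}_{Ar}(x_k^\top u_k)\,x_k+\mu u_k-g\big)+s_kb_k\Big].$$
> Return $u_{N+1}$.

The main algorithm first builds a filter and a matching noise covariance. It then takes approximate Newton steps. Every block consists of fresh samples.

> **Algorithm 2: DP-GD with decoys.**
>
> **Stage I.** Draw $L$ families, each of $\ell$ independent *decoys* $w\sim\mathcal N(0,I)$. Set $M_0=I$ and $r=\ell\sqrt d$. For $t=1,\dots,L$:
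>
> 1. Read a block of $N$ samples. With sums over this block, define
> $$S_t=\frac1N\sum_i a_{t-1}(x_i)x_ix_i^\top,\qquad M_t=\tfrac14M_{t-1}+S_t+2^{-t}I,$$
> $$\Psi_t(u)=\frac1N\sum_i a_{t-1}(x_i)\,\mathrm{clip}_r(x_i^\top u)\,x_i+2^{-t}u.$$
> For each decoy $w$ in families $t,\dots,L$, compute $g=\Psi_t(2w)+\xi$ with a fresh $\xi\sim\mathcal N(0,M_t)$.
>
> 2. Update each of these decoys by $w\leftarrow2w-\mathrm{Solve}(g,r,2^{-t})$. The calls run in parallel on the next block, with independent noise.
>
> 3. Freeze family $t$ and set
> $$a_t(x)=a_0(x)\,\mathbf 1\Big\{\frac1\ell\sum_{w\in\text{family }t}(x^\top w)^2\le Ad\Big\}.$$
>
> **Stage II.** Set $\theta_0=0$. For $k=1,\dots,\ell$, put $j_k=\ell+4-k$ and
> $$n_k=\lfloor n/j_k^2\rfloor,\qquad \sigma_k=\frac{2A^2\sqrt d}{n_k\rho},\qquad r_k=\sqrt A\,2^{-k}+\ell j_k^2\sqrt\chi.$$
> On a block of $n_k$ samples, and with a fresh $\xi\sim\mathcal N(0,M_L)$, compute
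> $$g_k=\frac1{n_k}\sum_i a_L(x_i)\,\mathrm{clip}_A(x_i^\top\theta_{k-1}-y_i)\,x_i+\lambda\theta_{k-1}+\sigma_k\xi.$$
> On the next block, set $\theta_k=\theta_{k-1}-\mathrm{Solve}(g_k,r_k,\lambda)$.
>
> Return $\theta^p=\theta_\ell$.

The algorithm uses $(2L+\ell)N+\sum_kn_k\le n$ samples.

**Streaming implementation.** The matrices $S_t$ and $M_t$ are never formed. At most $\ell^3$ vectors $\xi$ are needed in total. We initialize each as $\mathcal N(0,I)$. While reading the first block of round $t$, we update each unused vector by
$$\xi\leftarrow\tfrac12\xi+2^{-t/2}b+N^{-1/2}\sum_i\beta_i\,a_{t-1}(x_i)\,x_i,$$
with its own independent $b\sim\mathcal N(0,I)$ and $\beta_i\sim\mathcal N(0,1)$. A vector is used once and influences nothing before then. Conditionally on the data and all earlier outputs, it therefore has exactly the required law.

**Proposition 4.1 (Leverage certificate).** *For every dataset, every fixed $x\in\mathbb R^d$ and every $0\le t\le L$,*
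$$\mathbb P\big(a_t(x)=1\ \text{ and }\ x^\top M_t^{-1}x>A^2d\big)\le e^{-\ell}.$$

**Theorem 1.** *Algorithm 2 is $\delta$-approximately $\rho^2/2$-zCDP. It makes one pass and uses $O(d\ell^3)$ memory and $O(nd\ell^3)$ time.*

**Proof ideas for Proposition 4.1 and Theorem 1.** The solver sees a decoy only through the noisy vector $g$. The information that these observations carry about the decoy is bounded by $M_t$. Whatever the solver does, the decoy must then stay spread out in the directions where $M_t$ is small. A sample with high leverage consequently has large inner products with most decoys, and it is rejected.

An accepted sample is hidden by noise with covariance proportional to $M_t$. It also changes $M_t$ itself, but only by a relative amount $\tilde O(\gamma)$, which is far below $\rho$. Using a separate family for each filter keeps the decoys independent of the filters that update them. The proofs are in Appendix A.

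## 5 Optimal rates

Define the ridge bias
$$\mathcal B(\lambda)=\sum_{i:\lambda_i>0}\min(\lambda_i,\lambda^2/\lambda_i)\,(\omega_i^\top\theta^*)^2 .$$

**Theorem 2.** *Under Assumption 1, the output of Algorithm 2 satisfies*
$$\mathbb E\,\mathcal R(\theta^p)\le C\Big(\gamma+\frac{\gamma^2}{\rho^2}+\mathcal B(\lambda)\Big).$$

For every $q\in[0,1]$,
$$\min(s,\lambda^2/s)\le\lambda^{1+q}s^{-q}.\tag{5.1}$$
Taking $q=0$ gives $\mathbb E\mathcal R(\theta^p)\le C\ell^{11}\chi$ for every spectrum.

For $q\in(0,1]$, consider the source class
$$\Theta_q=\Big\{\theta\in\operatorname{range}\Sigma:\ \|\theta\|_2\le1,\ \sum_{i:\lambda_i>0}\lambda_i^{-q}(\omega_i^\top\theta)^2\le2\Big\}.$$
If $\theta^*\in\Theta_q$ and $\ell^{22}\chi^q\le1$, then (5.1) gives
$$\mathbb E\,\mathcal R(\theta^p)\le C\big(\gamma+\gamma^2/\rho^2\big).\tag{5.2}$$
The algorithm does not need to know $q$.

**Proof ideas for Theorem 2.** Noise with covariance $M_L$ has squared size $O(d)$ in the norm of $(\Sigma+\lambda I)^{-1}$. Isotropic noise can have squared size $d/\lambda$ in this norm, which is the source of (1.1). Our solver still uses isotropic noise, but it only needs a small *relative* error. It achieves this once $\lambda$ exceeds $\chi$ by a polylogarithmic factor.

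Each Newton step then divides the error by four, up to the noise. In Stage I this outweighs the doubling of the decoys, so the filters accept most typical samples. In Stage II the error falls to order $\sqrt\chi$. The proof is in Appendices B and C.

**Minimax rates.** The rate (5.2) cannot be improved, even with known $\Sigma$ and unlimited memory. The following result adapts the tracing argument of [1, 16] to approximate zCDP.

**Theorem 3.** *Let $x\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|_{\rm op}\le K$, and let $z\sim\mathcal N(0,1)$. There is $c=c(K)>0$ such that, if $\delta\le c\gamma^2$, every $\delta$-approximately $\rho^2/2$-zCDP estimator $\hat\theta$ satisfies*
$$\sup_{\theta^*\in\Theta_q}\mathbb E\,\mathcal R(\hat\theta)\ge c\big(\gamma+\gamma^2/\rho^2\big)\qquad\text{for all }q\in(0,1].$$

## 6 Scaling laws

We now take the limits in the order used in [1]: first $n,d\to\infty$ with $d/n\to\gamma$, and then $\gamma\to0$.

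**Corollary 6.1.** *Let Assumption 1 hold. Suppose the spectrum of $\Sigma$ converges weakly to a density proportional to $s^{-\phi}$ on an interval $(0,C_\phi)$. Suppose also that $d(\omega_i^\top\theta^*)^2=O(\lambda_i^{-\psi})$ uniformly in $i$, with $\phi<1$ and $\psi<1-\phi$. Let $\rho=\gamma^b$ with $0\le b<1$, and let $\ln(1/\delta)=\gamma^{-o(1)}$. Then, as $\gamma\to0$,*
$$\limsup_{d\to\infty}\mathbb E\,\mathcal R(\theta^p)=O\big(\gamma^{\min(1,\,2-2b)}\big).$$

The exponent depends on neither $\phi$ nor $\psi$. For example, at $\phi=0.8$, $\psi=0$ and $\rho=\sqrt\gamma$, the bound (1.1) for DP-GD is $\gamma^{0.6}$, while Algorithm 2 attains $\gamma$. Since our algorithm discards samples with unusually large components in the weak directions, such samples are not needed to learn at the optimal rate.

**The role of $\delta$.** DP-GD cannot obtain this improvement merely from the relaxation to $\delta>0$. If all covariates except the first vanish, it reduces to a Gaussian mechanism, and a suitable adjacent pair attains its nominal privacy parameter. The relation $\approx_{\rho,\delta}$ forces total variation distance at most $\rho/2+\delta$. For $\delta\le\rho/4$, the noise of DP-GD can therefore be reduced by at most a constant factor.

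In the corollary, $\delta$ is fixed while $n\to\infty$. Theorems 1 and 2 are finite-sample statements, so they also allow $\delta=n^{-10}$, provided $\chi$ is below a suitable inverse power of $\ln n$.

## 7 Discussion and future directions

Under approximate privacy, ill-conditioning does not change the optimal rate, even for one-pass algorithms with nearly linear memory. Polylogarithmically many random vectors carry enough information about the covariance both to shape the noise and to certify that it suffices.

The result has two limitations. Our constants and logarithmic powers are large, and we make no claim about practical performance. We also do not obtain exact zCDP, because the certificate can fail with positive probability. Whether (1.1) can be improved in nearly linear memory with $\delta=0$ remains open.

## A Proofs on differential privacy

We use four standard facts. For the first three see [15], and for the fourth see [17].

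- **(P1)** Post-processing preserves $\approx_{\rho,\delta}$. Under adaptive composition, the values of $\rho^2$ add and the values of $\delta$ add. If two processes have an initial segment with the same law, an exceptional event of that segment can be excluded by adding its probability to $\delta$.
- **(P2)** $\mathcal N(m,M)\approx_{\rho,0}\mathcal N(m',M)$ whenever $\|m-m'\|_{M^{-1}}\le\rho$.
- **(P3)** Suppose $|\ln(dP/dP')|\le\varepsilon$ outside a set of probability at most $\delta$ under both laws. Then the laws are $(\varepsilon,\delta)$-indistinguishable, and hence $P\approx_{\varepsilon,\delta}P'$.
- **(P4)** Let $u_{k+1}=\Pi(\Phi_k(u_k)+s_kb_k)$ for $k\le N$, with $u_1$ fixed and all $\Phi_k$ 1-Lipschitz. Replace one $\Phi_k$ by a 1-Lipschitz map at uniform distance at most $\Delta$. The two laws of $u_{N+1}$ satisfy $\approx_{\rho',0}$ with $\rho'=\Delta/(\sum_{j\ge k}s_j^2)^{1/2}$.

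### A.1 Proof of Proposition 4.1

The case $t=0$ follows from the definition of $a_0$. For $t\ge1$, condition on all the randomness used by families $1,\dots,t-1$. This fixes $a_0,\dots,a_{t-1}$, and hence $M_s$ and $\Psi_s$ for $s\le t$. The decoys of family $t$ are conditionally independent.

Let $w_s$ be one of these decoys after round $s$. We claim that, for every $v\in\mathbb R^d$ and $s\le t$,
$$\mathrm{KL}(w_s+v\,\|\,w_s)\le\tfrac12v^\top M_sv,\tag{A.1}$$
where KL compares the laws of its arguments. For $s=0$ this holds with equality.

Assume the claim for $s-1$, and let $u=2w_{s-1}$. Then $\mathrm{KL}(u+v\|u)\le\frac18v^\top M_{s-1}v$. Clipping is nondecreasing and 1-Lipschitz, so for every $u'$,
$$\Psi_s(u')-\Psi_s(u'-v)=Jv\quad\text{for some }\ 0\preceq J\preceq S_s+2^{-s}I\preceq M_s.$$
In particular, $JM_s^{-1}J\preceq J$.

Compare the pairs $(u+v,g)$ and $(u,g)$. Given that the first coordinate equals $u'$, their second coordinates have laws $\mathcal N(\Psi_s(u'-v),M_s)$ and $\mathcal N(\Psi_s(u'),M_s)$. The chain rule gives
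$$\mathrm{KL}\big((u+v,g)\,\|\,(u,g)\big)\le\tfrac18v^\top M_{s-1}v+\tfrac12v^\top(S_s+2^{-s}I)v=\tfrac12v^\top M_sv.$$
The random map $(u',g)\mapsto u'-\mathrm{Solve}(g,r,2^{-s})$ sends these pairs to $w_s+v$ and $w_s$. Data processing proves (A.1).

Now suppose $\sigma^2:=x^\top M_t^{-1}x>A^2d$. Put $Y=x^\top w_t$ and $\beta=\sqrt{2Ad}$. Take $v=2\beta M_t^{-1}x/\sigma^2$, so that $x^\top v=2\beta$. By (A.1) and Pinsker's inequality,
$$\mathbb P(|Y|<\beta)\le\mathbb P(Y\le\beta)-\mathbb P(Y+2\beta\le\beta)\le\beta/\sigma\le\sqrt{2/A}.$$
If $a_t(x)=1$, at least half of the $\ell$ decoys have $|x^\top w|<\beta$. This has probability at most $2^\ell(2/A)^{\ell/4}\le e^{-\ell}$. ∎

### A.2 Proof of Theorem 1

The resource bounds follow from the streaming implementation.

Let the *transcript* consist of the initial decoys, all noisy gradients and all solver outputs, in the order they are produced. It determines the filters and $\theta^p$. We prove that the entire transcript is private. Fix adjacent datasets whose differing samples have covariates $x$ and $x'$. There are three cases, according to the block containing this sample.

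**A solver block.** Before noise and projection, each update is a gradient step on a convex $(Ad+1)$-smooth function. By (4.1), $\eta(Ad+1)\le C\ell^4\gamma/\lambda\le2$, so the step is 1-Lipschitz. Replacing the $k$-th sample changes the step by at most $2\eta_kG$, and $\sum_{j\ge k}s_j^2=(2G\ell\eta_k/\rho)^2$.

By (P4), each call satisfies $\approx_{\rho/\ell,0}$. At most $\ell^2$ calls use the block, and all other conditional laws in the transcript agree. Thus (P1) gives $\approx_{\rho,0}$.

**A gradient block of Stage II.** Stage I has the same law on both datasets. By Proposition 4.1, outside an event of probability $2e^{-\ell}$, we have $a_L(x)\|x\|_{M_L^{-1}}\le A\sqrt d$, and likewise for $x'$. The two means of the affected $g_k$ then differ by at most $2A^2\sqrt d/n_k=\rho\sigma_k$ in the $M_L^{-1}$ norm. All other conditional laws agree, so (P2) gives $\approx_{\rho,2e^{-\ell}}$.

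**The gradient block of round $t$ in Stage I.** The first $t-1$ rounds have the same law. Outside an event of probability $2e^{-\ell}$, we have $a_{t-1}(x)\,x^\top M_{t-1}^{-1}x\le A^2d$, and likewise for $x'$.

Fix any continuation of the transcript. For $s\ge t$, the two values of $M_s$ are $M^\circ+vv^\top$ and $M^\circ+v'v'^\top$, where
$$v=2^{t-s}N^{-1/2}a_{t-1}(x)\,x,\qquad M^\circ\succeq4^{t-1-s}M_{t-1},$$
and $v'$ is defined in the same way. Both vectors have squared $(M^\circ)^{-1}$ norm at most $\tau:=4A^2d/N$.

In round $t$, the sample also contributes a multiple of $v$ (or $v'$) to the mean of each gradient. The coefficient is at most $r/\sqrt N\le\ell\sqrt\tau$ in absolute value. In later rounds the means agree.

After a common affine transformation, the two conditional laws of each remaining gradient are therefore $\mathcal N(m,I+vv^\top)$ and $\mathcal N(m',I+v'v'^\top)$, where
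$$\|v\|_2^2,\|v'\|_2^2\le\tau,\qquad \|m\|_2,\|m'\|_2\le\ell\tau\le1,\qquad m,m'\in\operatorname{span}(v,v').$$
The log-density of the first law with respect to $\mathcal N(0,I)$, at a point $p$, is
$$m^\top p-\tfrac12\|m\|_2^2-\tfrac12\ln(1+\|v\|_2^2)+\frac{(v^\top(p-m))^2}{2(1+\|v\|_2^2)}.$$
Its absolute value is at most $C\ell\tau(1+\|\bar p\|_2^2)$, where $\bar p$ is the projection of $p$ onto $\operatorname{span}(v,v')$. The same bound holds for the second law. Under either law, $\|\bar p\|_2^2\le C\ell$ with probability at least $1-e^{-\ell}$.

By (P3), each gradient satisfies $\approx_{\varepsilon_0,e^{-\ell}}$ with $\varepsilon_0=C\ell^2\tau\le C\ell^3\gamma$. There are at most $\ell^3$ gradients, and the conditional laws of the solver outputs agree. Finally, (4.1) and the choice of $\ell$ give
$$\ell^3\varepsilon_0^2\le C\ell^9\gamma^2\le\rho^2,\qquad(\ell^3+2)e^{-\ell}\le\delta.$$
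The result follows from (P1). ∎

## B Auxiliary lemmas

Assumption 1 holds in this section. Set $\kappa=1/(243K)$. We call a symmetric matrix $\tilde\Sigma$ *admissible* if $\frac89\Sigma\preceq\tilde\Sigma\preceq\Sigma$.

**Lemma B.1.** *Let $a$ be a filter with $\mathbb P(a(x)=0)\le\kappa$, let $\tilde y$ be either $y$ or $0$, and define*
$$F(\theta)=\mathbb E[a(x)h_c(x^\top\theta-\tilde y)]+\tfrac\mu2\|\theta\|_2^2.$$
*If $\mathbb E(x^\top\theta-\tilde y)^2\le\kappa c^2$ and $\mathbb E(x^\top\theta'-\tilde y)^2\le\kappa c^2$, then*
$$\nabla F(\theta)-\nabla F(\theta')=(\tilde\Sigma+\mu I)(\theta-\theta')$$
*for an admissible $\tilde\Sigma$.*

*Proof.* Taking difference quotients of $\mathrm{clip}_c$ gives the identity with $\tilde\Sigma=\mathbb E[\beta xx^\top]$, for a random $\beta\in[0,1]$. We may take $\beta=1$ unless $a(x)=0$ or one of the two residuals exceeds $c$ in absolute value. By Markov's inequality, this has probability at most $3\kappa$. Cauchy–Schwarz gives
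$$v^\top(\Sigma-\tilde\Sigma)v\le\sqrt{3\kappa K}\;v^\top\Sigma v=\tfrac19v^\top\Sigma v.\qquad∎$$

**Lemma B.2.** *Let $H=\Sigma+\mu I$ with $\mu\ge\lambda$.*

*(a) Fix a filter $a\le a_0$ and a vector $\theta$. Let $W$ be the centered average of $a(x_i)\,\mathrm{clip}_c(x_i^\top\theta-\tilde y_i)\,x_i$ over $m\ge A\ell/\lambda$ samples. Then $\mathbb E\|W\|_{H^{-1}}^2\le c^2d/m$. With probability at least $1-2e^{-\ell}$, also $\|W\|_{H^{-1}}\le Cc\sqrt{d\ell/m}$.*

*(b) Consider a centered Gaussian vector whose covariance has trace at most $6d$. Its norm is at most $6\sqrt{d\ell}$, and the root mean square norm of $\ell$ independent copies is at most $6\sqrt d$. Each statement holds with probability at least $1-e^{-\ell}$.*

*Proof.* Consider an average of $m$ independent centered vectors in a Hilbert space, with norm at most $b$ and second moment at most $s^2$. By Bernstein's inequality [18], its norm is at most $C(s\sqrt{\ell/m}+b\ell/m)$ with probability at least $1-2e^{-\ell}$. For (a), use the $H^{-1}$ norm with $s^2=c^2d$ and $b=2c\sqrt{Ad/\lambda}$.

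For (b), a vector with law $\mathcal N(0,\Gamma)$ has norm at most $\sqrt{\operatorname{tr}\Gamma}+\sqrt{2\ell\|\Gamma\|_{\rm op}}$ with probability at least $1-e^{-\ell}$. Apply this to one copy, and to the concatenation of $\ell$ copies. ∎

Every block in Algorithm 2 has size at least $n/(C\ell^2)$. By (4.1), it satisfies the size condition in (a).

**Lemma B.3.** *Let $\mu\in[\lambda,1]$, $H=\Sigma+\mu I$ and $\|g\|_{H^{-1}}\le r$. With probability at least $1-2e^{-\ell}$,*
$$\|\mathrm{Solve}(g,r,\mu)-H^{-1}g\|_H\le\tfrac18\|g\|_{H^{-1}}+r/\ell.\tag{B.1}$$
*In particular, suppose $g=(\tilde\Sigma+\mu I)e+\nu$ with $\tilde\Sigma$ admissible and $\|e\|_H+\|\nu\|_{H^{-1}}\le r$. Then, with the same probability,*
$$\|e-\mathrm{Solve}(g,r,\mu)\|_H\le\tfrac14\|e\|_H+2\|\nu\|_{H^{-1}}+r/\ell.\tag{B.2}$$

*Proof.* The routine runs projected noisy SGD on
$$Q(u)=\mathbb E[a_0(x)h_{Ar}(x^\top u)]+\tfrac\mu2\|u\|_2^2-g^\top u.$$

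*Step 1: the minimizer.* Since $\mathbb P(a_0(x)=0)\le1/A$, Lemma B.1 applies on $\{\|u\|_H\le3r\}$. If $\|u\|_H=2r$, then
$$u^\top\nabla Q(u)\ge\tfrac{32}9r^2-2r^2>0.$$
By convexity, the global minimizer $u^*$ has $\|u^*\|_H<2r$. It therefore lies in the projection ball, and $g=(\tilde\Sigma_*+\mu I)u^*$ for an admissible $\tilde\Sigma_*$. Hence
$$\|u^*-H^{-1}g\|_H\le\tfrac19\|u^*\|_H\le\tfrac18\|g\|_{H^{-1}}.$$
Lemma B.1 also gives $Q(u)-Q(u^*)\ge\frac49\|u-u^*\|_H^2$ whenever $\|u-u^*\|_H\le r$. By convexity, and since $\ell$ is large, (B.1) follows once we prove
$$Q(u_{N+1})-Q(u^*)\le Cr^2\ell^{-3}.\tag{B.3}$$

*Step 2: a pathwise bound.* Write $u_{k+1}=\Pi(u_k+\Delta_k)$ and $Z_k=\Delta_k+\eta_k\nabla Q(u_k)$. The data-dependent part of a stochastic gradient has norm at most $G$. On the ball, the whole gradient has norm at most $G+2r+\sqrt{K+1}\,r\le2G$.

Set $T_k=\eta_N+\sum_{i=k}^N\eta_i$ for $k\le N+1$, and define
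$$v_0=u^*,\qquad e_k=u_k-v_{k-1},\qquad v_k=v_{k-1}+(\eta_k/T_k)e_k.$$
Each $v_k$ lies in the ball, so $\|e_{k+1}\|_2\le\|(T_{k+1}/T_k)e_k+\Delta_k\|_2$. Convexity gives
$$Q(v_k)-Q(v_{k-1})\le\frac{\eta_k}{T_k}\big(Q(u_k)-Q(v_{k-1})\big)\le\frac{\eta_k}{T_k}\nabla Q(u_k)^\top e_k.$$
Square the bound on $\|e_{k+1}\|_2$, divide by $2T_{k+1}$, and add the last inequality. This yields
$$Q(v_k)-Q(v_{k-1})+\frac{\|e_{k+1}\|_2^2}{2T_{k+1}}-\frac{\|e_k\|_2^2}{2T_k}\le Y_k+\frac{\|\Delta_k\|_2^2}{2T_{k+1}},$$
where
$$Y_k=\frac{e_k^\top Z_k}{T_k}-\frac{\eta_k\|e_k\|_2^2}{2T_k^2}.$$
Moreover,
$$Q(u_{N+1})-Q(v_N)\le2G\|e_{N+1}\|_2\le\frac{\|e_{N+1}\|_2^2}{2T_{N+1}}+2\eta G^2.$$
Summing, we obtain
$$Q(u_{N+1})-Q(u^*)\le\frac{\|u^*\|_2^2}{2T_1}+2\eta G^2+\sum_kY_k+\sum_k\frac{\|\Delta_k\|_2^2}{2T_{k+1}}.\tag{B.4}$$

*Step 3: concentration.* With $j=N+1-k$, the schedule satisfies
$$T_{k+1}\ge\frac{\eta j^3}{CN^2},\qquad s_k^2\le\frac{16G^2\ell^2\eta^2j^3}{\rho^2N^4}.$$
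Let $V=\eta G^2\big(1+16d\ell^2/(\rho^2N)\big)$. By Hoeffding's lemma, $Z_k$ is conditionally centered and sub-Gaussian, with variance proxy $\eta_k^2G^2+s_k^2\le\eta_kV$. Hence $\mathbb E\exp(\sum_kY_k/V)\le1$, and $\sum_kY_k\le\ell V$ with probability at least $1-e^{-\ell}$.

With probability at least $1-e^{-\ell}$, we also have $\sum_k\|b_k\|_2^2\le5Nd$. Since $\|\Delta_k\|_2^2\le8\eta_k^2G^2+2s_k^2\|b_k\|_2^2$, the last sum in (B.4) is then at most
$$C\eta G^2\sum_{j=1}^N\frac j{N^2}+\frac{C\eta G^2\ell^2}{\rho^2N^2}\,Nd\le CV.$$
Finally, by (4.1),
$$V\le Cr^2\,\frac{\ell^4\gamma+\ell^7\gamma^2/\rho^2}{\lambda}\le Cr^2\ell^{-4},\qquad\frac{\|u^*\|_2^2}{2T_1}\le\frac{Cr^2}{\mu\eta N}=Cr^2\ell^{-3}.$$
This proves (B.3), and hence (B.1).

For (B.2), combine (B.1) with the inequalities
$$\|g\|_{H^{-1}}\le\|e\|_H+\|\nu\|_{H^{-1}},\qquad\|e-H^{-1}g\|_H\le\tfrac19\|e\|_H+\|\nu\|_{H^{-1}}.\qquad∎$$

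## C Proofs for Section 5

### C.1 Proof of Theorem 2

Each block is independent of everything computed before it is read. The lemmas of Appendix B therefore apply conditionally on the past.

**Stage I.** Let $H_t=\Sigma+2^{-t}I$. We show that, with probability at least $1-C\ell^3e^{-\ell}$, the following hold after every round $t=0,\dots,L$.

1. $\operatorname{tr}(H_t^{-1}M_t)\le6d$.
2. In each family with index at least $t$, every decoy has $\|w\|_{H_t}\le30\sqrt{d\ell}$, and the root mean square of these norms is at most $30\sqrt d$.
3. A fresh covariate satisfies $\mathbb P(a_t(x)=0)\le\kappa$.

At $t=0$, use $\operatorname{tr}H_0^{-1}\le d$, the bound $\operatorname{tr}H_0\le2d$ with Lemma B.2(b), and Markov's inequality. Now assume the claims for $t-1$.

The quantity $\operatorname{tr}(H_t^{-1}S_t)$ is an average of independent variables in $[0,Ad/\lambda]$ with mean at most $d$. By Chernoff's bound, it exceeds $2d$ with probability at most $e^{-N\lambda/(3A)}\le e^{-\ell}$. Outside this event, $H_t\succeq H_{t-1}/2$ gives
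$$\operatorname{tr}(H_t^{-1}M_t)\le\tfrac12\cdot6d+2d+d=6d.$$

For a decoy $w$ being updated, $\|2w\|_\Sigma^2\le3600\,d\ell\le\kappa r^2$. Lemma B.1, applied at $2w$ and $0$, gives
$$g=(\tilde\Sigma+2^{-t}I)(2w)+W+\xi,$$
where $W$ is the sampling error. By Lemma B.2,
$$\|W\|_{H_t^{-1}}\le C\ell^2\sqrt{\gamma d}\le\sqrt d,\qquad\|\xi\|_{H_t^{-1}}\le6\sqrt{d\ell}.$$
Within each family, the root mean square of $\|\xi\|_{H_t^{-1}}$ is at most $6\sqrt d$.

Since $67\sqrt{d\ell}\le r$, we can apply (B.2). The updated decoy satisfies
$$\|w^+\|_{H_t}\le\tfrac12\|w\|_{H_{t-1}}+2\|\xi\|_{H_t^{-1}}+3\sqrt d.$$
This proves the first part of claim 2, and Minkowski's inequality gives the second. Markov's inequality then yields $\mathbb P(a_t(x)=0)\le(1+900)/A\le\kappa$.

Each round involves at most $C\ell^2$ exceptional events, each of probability at most $2e^{-\ell}$. A union bound completes the induction.

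**The bias.** Condition on a successful Stage I. Put $H=\Sigma+\lambda I$ and
$$F(\theta)=\mathbb E[a_L(x)h_A(x^\top\theta-y)]+\tfrac\lambda2\|\theta\|_2^2.$$
Since $A+1\le\kappa A^2$, Lemma B.1 applies on $\mathcal E=\{\|\theta-\theta^*\|_H\le\sqrt A\}$.

By symmetry of $z$, we have $\nabla F(\theta^*)=\lambda\theta^*$, and this vector has $H^{-1}$ norm at most $1$. As in Step 1 of Lemma B.3, the minimizer $\bar\theta$ of $F$ satisfies
$$\|\bar\theta-\theta^*\|_H<2,\qquad\bar\theta-\theta^*=-\lambda(\tilde\Sigma+\lambda I)^{-1}\theta^*,$$
for an admissible $\tilde\Sigma$. Write $\theta^*=\theta'+\theta''$, where $\theta'$ is the component on the eigenvalues $\lambda_i\le\lambda$. Then
$$\|\bar\theta-\theta^*\|_{\tilde\Sigma}\le\|\theta'\|_{\tilde\Sigma}+\lambda\|\theta''\|_{(\tilde\Sigma+\lambda I)^{-1}}.$$
By admissibility,
$$\|\bar\theta-\theta^*\|_\Sigma^2\le C\,\mathcal B(\lambda).\tag{C.1}$$

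**Stage II.** Let $\epsilon_k=\|\theta_k-\bar\theta\|_H$ and $\nu_k=g_k-\nabla F(\theta_{k-1})$. By claim 1 and Lemma B.2,
$$\mathbb E\|\nu_k\|_{H^{-1}}^2\le A^2d/n_k+6d\sigma_k^2\le Cj_k^4\chi.\tag{C.2}$$
The same lemma shows that, with probability at least $1-3e^{-\ell}$,
$$\|\nu_k\|_{H^{-1}}\le Cj_k^2\sqrt{\ell\chi}\le Cr_k/\sqrt\ell.$$

We prove by induction that $\epsilon_{k-1}\le r_k/2$. Initially, $\epsilon_0\le\sqrt{K+1}+2\le r_1/2$. Since $r_k\le\sqrt A$, the induction hypothesis places $\theta_{k-1}$ in $\mathcal E$. Apply Lemma B.1 at $\theta_{k-1}$ and $\bar\theta$, followed by (B.2), to get
$$\epsilon_k\le\tfrac14\epsilon_{k-1}+2\|\nu_k\|_{H^{-1}}+r_k/\ell.\tag{C.3}$$
The right side is at most $r_k/4$. For $k<\ell$ we have $r_{k+1}\ge r_k/2$, which closes the induction.

Let $\mathcal G$ be the event that all the bounds above hold. Its probability is at least $1-C\ell^3e^{-\ell}$. Unroll (C.3), and use (C.2) with Minkowski's inequality:
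$$\big(\mathbb E[\epsilon_\ell^2\mathbf 1_{\mathcal G}]\big)^{1/2}\le C2^{-\ell}+C\sqrt\chi\sum_{j\ge4}4^{4-j}j^2\le C\sqrt\chi.$$

On every outcome, the projections in the solver ensure $\|\theta^p\|_2\le2\ell\sqrt{A/\lambda}$, and so $\mathcal R(\theta^p)\le C\ell^2/\gamma$. The complement of $\mathcal G$ therefore contributes at most $C\ell^5e^{-\ell}/\gamma\le\gamma$ to the expected risk. Combining these bounds with (C.1) proves the theorem. ∎

### C.2 Proof of Theorem 3

Let $U$ be the span of the eigenvectors with $\lambda_i\ge1/2$, and let $k=\dim U$. From $d\le kK+d/2$ we get $k\ge d/(2K)$. The unit ball of $U$ is contained in $\Theta_q$.

Draw $\theta^*\in U$ from the prior $\pi$ whose coordinates are independent, with density proportional to $(1/k-s^2)_+^2$. A direct computation gives $\mathbb E\|\nabla\ln\pi\|_2^2=10k^2$.

Project $\hat\theta$ onto the unit ball of $U$, and let $e$ be the error of the projected estimator. Then $\|e\|_2\le2$ and $\epsilon^2:=\mathbb E\|e\|_2^2\le4\,\mathbb E\mathcal R(\hat\theta)$. If $\epsilon^2>1/40$, we are done.

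Otherwise, set $f_i=z_ix_i^\top e$. Integration by parts in $\theta^*$ gives
$$k=\mathbb E[e^\top\nabla\ln\pi]+\sum_i\mathbb Ef_i.$$
The first term is at most $\sqrt{10}\,k\epsilon\le k/2$, so $\sum_i\mathbb Ef_i\ge k/2$. By Cauchy–Schwarz, this sum is at most $\epsilon\sqrt{nd}$. Hence $\epsilon^2\ge\gamma/C$.

For the privacy term, suppose $P\approx_{\rho,\delta}P'$. Apply Cauchy–Schwarz to each component of the mixtures, using $D_2(P_0\|P_0')\le\rho^2$. For any $f$, this gives
$$\mathbb E_Pf-\mathbb E_{P'}f\le\big(\sqrt{e^{\rho^2}-1}+\sqrt\delta\big)\sqrt{\mathbb E_{P'}f^2}+\sqrt\delta\sqrt{\mathbb E_Pf^2}.$$
Use this with $f=f_i$, conditionally on $\theta^*$ and the data. Here $P$ is the output law on the dataset, and $P'$ is the output law after sample $i$ is replaced by an independent copy.

After averaging, $f_i$ has mean zero and second moment at most $K\epsilon^2$ under $P'$. The design matrix $X$ satisfies $\mathbb E\|X\|_{\rm op}^2\le Cn$, because $d\le n$. Therefore
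$$\sum_i\mathbb E\sqrt{\mathbb E_Pf_i^2}\le\Big(\sum_i\mathbb Ez_i^2\Big)^{1/2}\big(\mathbb E\|Xe\|_2^2\big)^{1/2}\le Cn.$$
Since $\rho\le1$, it follows that $k/2\le Cn(\rho\epsilon+\sqrt\delta)$. For $\delta\le c\gamma^2$ with $c$ small, this gives $\epsilon\ge\gamma/(C\rho)$. ∎

## D Proofs for Section 6

**Proof of Corollary 6.1.** Fix $q\in(0,1]$ with $q<1-\phi-\psi$. For any $s_0>0$, inequality (5.1) gives
$$\mathcal B(\lambda)\le s_0+\lambda^{1+q}\sum_{\lambda_i\ge s_0}\lambda_i^{-q}(\omega_i^\top\theta^*)^2.$$
By weak convergence, the upper limit of the sum as $d\to\infty$ is at most a constant times $\int_0^{C_\phi}s^{-q-\psi-\phi}\,ds$. This integral is finite and does not depend on $s_0$.

Letting $s_0\to0$ shows that $\limsup_d\mathcal B(\lambda)=O(\ell^{22}\chi^{1+q})$. Since $\ell=\gamma^{-o(1)}$ and $\chi\asymp\gamma^{\min(1,2-2b)}$, this is $o(\chi)$. Theorem 2 gives the result. ∎
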